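# Statistical Verification with Pure Differential Privacy and Optimal Sample Cost up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A statistical model checker samples executions of a cyber-physical system until it can decide whether a specification holds with the required probability. Both its verdict and its termination time can expose individual samples. Wang, Sibai, Yen, Mitra and Dullerud protect them under a relaxed, average-case notion of privacy. Later sequential tests satisfy standard differential privacy, with optimality guarantees that concern the leading term of the sample cost. We give a checker with standard $\varepsilon$-differential privacy whose expected termination time is optimal up to an additive constant as the significance level $\alpha$ tends to zero. It needs no indifference region. Our matching lower bounds show that a binding privacy constraint adds $\frac12\ln\ln(1/\alpha)$ to the evidence that any checker must collect. Adapting to an unknown satisfaction probability adds the same amount again. The method extends to private sequential tests between two general models.

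**Index terms:** statistical model checking, differential privacy, sequential analysis, sample complexity.

## I. Introduction

Vehicles, medical devices and other cyber-physical systems are often too complex to verify from a model. Statistical model checking instead evaluates a specification on sampled executions and applies a hypothesis test [2], usually Wald's sequential probability ratio test [3]. When the executions belong to customers, the published result may reveal their data. For example, suppose a manufacturer inspects cars until it can certify that most of them meet an efficiency requirement. Under Wald's test, certification after $n$ cars proves that the $n$th car met the requirement.

Wang et al. [1] observed that the termination time of Wald's test has unbounded sensitivity. They therefore relaxed differential privacy [4] to *expected* differential privacy, which averages over the other samples. Their main result is that Wald's test with randomly widened bounds is $2\varepsilon$-expectedly private and keeps significance level $\alpha$. It assumes a known indifference region and makes no optimality claim.

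Worst-case guarantees came later. Zhang, Mei and Cummings [5] obtained Rényi privacy. Michel, Basu and Kaufmann [6] obtained pure privacy, with a cost within a constant factor of optimal for close hypotheses and small errors. Azize et al. [7] introduced the divergence $D$ that replaces relative entropy under privacy, and Jourdan and Azize [8] used it for best-arm identification.

The closest work is by Jacobsen et al. [9], who treat arbitrary pairs of simple hypotheses, building on the clipped likelihood ratios of [10]. With $L=\ln(1/\alpha)$, they prove a lower bound $(L-o(1))/D$ for bounded stopping times. Their batched procedure matches it up to a tunable multiplicative factor.

The goal of this paper is to determine the cost up to a bounded number of samples. Let $q$ be the satisfaction probability and $\tau$ the termination time. Let $\theta(q)$ be the log-odds distance from $q$ to the hypothesis that must be rejected. The optimal value of $D(q)\,\mathbb E_q\tau$ is as follows.

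| | $\theta(q)<\varepsilon$ | $\theta(q)\ge\varepsilon$ |
|---|---|---|
| At finitely many $q$ chosen in advance | $L+O(1)$ | $L+\frac12\ln L+O(1)$ |
| On a whole interval of $q$ | $L+\frac12\ln L+O(1)$ | $L+\ln L+O(1)$ |

One $\varepsilon$-differentially private algorithm attains all four entries (Theorems 1 and 2). No private algorithm improves the first row, or improves the second by $h$ outside a set of $q$ of measure $O(e^{-h})$ (Theorem 3).

Without privacy, the gap between the rows is classical [11], [12]. To our knowledge, the gap between the columns is new. It shows that the lower bound of [9] is off by an unbounded amount when privacy binds. Theorem 4 establishes the first row for general pairs of mutually absolutely continuous models, apart from one boundary case.

Section II states the verification problem, and Section III introduces privacy and the relevant random walk. Section IV constructs a private stopping rule. Section V gives the algorithm and proves its optimality. Section VI evaluates the formulas on a benchmark, and Section VII concludes.

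*Notations.* We write $y^+=\max\{y,0\}$ and $\operatorname{logit}y=\ln\frac{y}{1-y}$. The relative entropy between Bernoulli distributions is $\mathrm{kl}(\cdot,\cdot)$.

## II. Preliminaries on Statistical Model Checking

Let $\sigma_1,\sigma_2,\dots$ be independent signals from a probabilistic model $\mathcal S$. Let $\varphi$ be a specification that can be evaluated on each signal, for instance a bounded formula of signal temporal logic. Put $x_i=1$ if $\sigma_i\models\varphi$ and $x_i=0$ otherwise, and let $K_n=x_1+\dots+x_n$. We write $\mathbb P_q$ and $\mathbb E_q$ when the satisfaction probability is $q$. As in [1], the hypotheses are
$$H_{\rm null}:q>p,\qquad H_{\rm alt}:q\le p .$$

A *checker* is a randomized algorithm that reads the bits in order and releases a termination time $\tau$ and a verdict $o$. If $\tau=\infty$, it gives no verdict. Fix an indifference parameter $\delta\ge0$ with $0<p-\delta\le p+\delta<1$. The value $\delta=0$ is allowed.

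**Definition 1.** A checker has *significance level* $\alpha$ if $\mathbb P_q(o=H_{\rm null})\le\alpha$ for all $q\le p-\delta$, and $\mathbb P_q(o=H_{\rm alt})\le\alpha$ for all $q\ge p+\delta$.

We assume $\alpha\le1/e$, so that $L\ge1$. For $\delta>0$, the least expected termination time without privacy at $q=p\pm\delta$ is $L/\mathrm{kl}(p\pm\delta,p\mp\delta)+O(1)$, attained by Wald's test [3].

## III. Differential Privacy in Statistical Model Checking

### A. Privacy of the verdict and termination time

**Definition 2.** A checker is *$\varepsilon$-differentially private* if, for any two input sequences that differ in one entry, the probabilities of any set of outputs differ by a factor of at most $e^\varepsilon$. The outputs are the pairs $(\tau,o)$ and non-termination.

This is the standard definition that [1] relaxes. The probabilities are over the checker's own randomness only.

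**Example 1.** The algorithm of [1] satisfies Definition 2 for no finite $\varepsilon$. However far its bounds are widened, the upper bound is first reached on an upward step. The output $(n,H_{\rm null})$ therefore implies $x_n=1$.

**Remark 1.** Our lower bounds also cover checkers that read whole signals and are valid for every model. Given $\mathcal S$ and a bit $x_i$, draw a signal from $\mathcal S$ conditioned on that truth value and pass it to the checker. This gives a checker of bits with the same privacy and significance level, and the same cost under $\mathcal S$.

### B. The clipped log-likelihood ratio

Let $\psi_r(t)=\ln(1-r+re^t)$, $r_+=p-\delta$ and $r_-=1-p-\delta$. Define
$$D_+(q)=\max_{0\le t\le\varepsilon}\{tq-\psi_{r_+}(t)\},\qquad D_-(q)=\max_{0\le t\le\varepsilon}\{t(1-q)-\psi_{r_-}(t)\}.$$
These are the one-sided divergences of [7], [8], written in dual form.

The function $D_+$ vanishes for $q\le p-\delta$ and then increases strictly. The function $D_-$ decreases strictly until $p+\delta$ and then vanishes. Hence they agree at exactly one point $p^*$. This point equals $p$ if $\delta=0$, and otherwise lies strictly inside the indifference region. For $q\ne p^*$, put $D(q)=\max\{D_+(q),D_-(q)\}$ and
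$$\theta(q)=\begin{cases}\operatorname{logit}q-\operatorname{logit}(p-\delta),&q>p^*,\\ \operatorname{logit}(p+\delta)-\operatorname{logit}q,&q<p^*.\end{cases}$$
The second-order cost of privacy will be
$$\Gamma(q)=-\ln\big((\varepsilon-\theta(q))^++L^{-1/2}\big).\tag{1}$$
It equals $\frac12\ln L$ if $\theta(q)\ge\varepsilon$. It stays bounded as $\alpha\to0$ if $\theta(q)<\varepsilon$.

*Conventions.* Fix a compact interval $J\subset(0,1)\setminus\{p^*\}$. Fix also a finite, possibly empty, set $F\subset(0,1)\setminus\{p^*\}$ of values to which the algorithm is tuned. The positive constants $C,c$ may change from line to line. They depend only on $p,\delta,\varepsilon,J,F$, as does the meaning of "$L$ is large". All estimates involving them assume that $L$ is large.

By the symmetry $x_i\mapsto1-x_i$, we take $J\subset(p^*,1)$ in the proofs. For $q\in J$, write
$$r=r_+,\quad t=\min\{\theta(q),\varepsilon\},\quad\gamma=\varepsilon-t,\quad\psi=\psi_r(t),\quad D=D(q),\quad n_q=L/D .$$
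This $t$ is the maximizer in $D_+(q)$. Thus $D=tq-\psi$, $D'(q)=t$, and $c\le t,D\le\varepsilon$.

The random walk
$$\Lambda_n=tK_n-n\psi$$
has drift $D$ and steps at most $\varepsilon$. It is the log-likelihood ratio of $\mathbb P_z$ to $\mathbb P_r$, where $\operatorname{logit}z=\operatorname{logit}r+t$. Note that $r<z\le q$, and that $z=q$ whenever $\gamma>0$. We measure the fluctuations of the walk by
$$V=\sup_{n\ge0}\Big(\frac{|K_n-nq|}{\sqrt L}-\frac nL\Big)\ge0 .$$

**Lemma 1.** Under $\mathbb P_q$, the following hold.

(a) For $v>0$, $\mathbb P_q(V>v)\le2e^{-8v}$ and $\mathbb P_q(\inf_n\Lambda_n<-v)\le e^{-v}$.

(b) For every $n$, $|n-n_q|\le C\big(|\Lambda_n-L|+(1+V)\sqrt L\big)$.

(c) The number of visits of $\Lambda$ to any unit interval has second moment at most $C$. For $u\ge0$, $\mathbb E_q\#\{n\ge0:\Lambda_n\le u\}\le u/D+C$.

*Proof.* (a) By Hoeffding's lemma, $\exp(\pm8(K_n-nq)/\sqrt L-8n/L)$ are supermartingales. So is $e^{-\Lambda_n}$, because $\mathbb E_qe^{-\Lambda_1}\le\mathbb E_ze^{-\Lambda_1}=1$. Apply Ville's maximal inequality to each.

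(b) Since $\Lambda_n-nD=t(K_n-nq)$,
$$D|n-n_q|\le|\Lambda_n-L|+\varepsilon V\sqrt L+\varepsilon(n_q+|n-n_q|)/\sqrt L .$$
For large $L$ we have $\varepsilon/\sqrt L\le D/2$, and rearranging gives the claim.

(c) Let $N=\#\{n\ge0:\Lambda_n\le1\}$. Hoeffding's inequality gives $\mathbb P_q(\Lambda_n\le1)\le Ce^{-cn}$, so
$$\mathbb E_qN^2\le\sum_n(2n+1)\mathbb P_q(\Lambda_n\le1)\le C.$$
By the strong Markov property at the first visit, $N$ stochastically dominates the number of visits to a unit interval. It also dominates the number of visits to $(-\infty,u]$ after the first passage above $u$. By Wald's identity, that passage time has mean at most $(u+\varepsilon)/D$. ∎

## IV. A Private Two-Sided Stopping Rule

A checker must choose both a verdict and a time. When privacy binds, reserving a fixed fraction of $\varepsilon$ for one of these choices would already worsen the coefficient of $L$. The following rule does not divide the budget.

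Fix integers $1\le m<T$. Let $\pi^+,\pi^->0$ be functions of the first $m$ samples with $\pi^++\pi^-=1$. For $m<n\le T$, let $a_n^\pm>0$ be functions of the first $n$ samples. Put $A_n^\pm=\sum_{m<k\le n}a_k^\pm$. A *round* proceeds as follows.

1. Read $m$ samples and choose a sign $s\in\{+,-\}$ with probability $\pi^s$.
2. For $n=m+1,\dots,T$, read a sample and stop with probability $a_n^s/(\pi^s+A_n^s)$. On stopping, return $H_{\rm null}$ if $s=+$ and $H_{\rm alt}$ if $s=-$.
3. If no stop occurs, declare the round inconclusive.

For a fixed sign, step 2 is the AboveThreshold mechanism with Gumbel noise. Durfee [13] gave its output probabilities and a refined privacy analysis, and we claim no novelty for this one-sided rule. Our addition is to use the selection probability $\pi^s$ as the threshold, which makes step 1 cost no additional privacy.

**Lemma 2.** Suppose that, for each sign $s$, any two inputs differing only at index $i$ can be ordered so that passing from the first to the second

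- adds a common number $\eta\in[0,\varepsilon]$ to every $\ln a_n^s$ with $n\ge i$, and
- adds a number $\lambda\in[0,\varepsilon/2]$ to $\ln\pi^s$.

Then the outcome of the round is $\varepsilon$-differentially private. Moreover, for every input and $m<n\le T$,
$$\mathbb P(\text{sign }s,\text{ stop at }n)\le\min\{1,a_n^s\},\tag{2}$$
$$\mathbb P(\text{no stop by }n)\le\pi^-+\min\{1,1/a_n^+\}.\tag{3}$$

*Proof.* Fix $s$ and drop it from the notation. Given the sign, the probability of no stop by time $n$ telescopes to $\pi/(\pi+A_n)$. This gives (3). It also gives
$$\mathbb P(s,\text{ stop at }n)=\frac{a_n}{(1+A_{n-1}/\pi)(1+A_n/\pi)},\qquad \mathbb P(s,\text{ inconclusive})=\frac{\pi}{1+A_T/\pi},\tag{4}$$
and hence (2). We now bound the change in the logarithms of these two probabilities.

If $i>m$, then $\pi$ is unchanged, and each $\ln(1+A_k/\pi)$ increases by an amount in $[0,\eta]$. The first logarithm is unchanged for $n<i$ and changes by an amount in $[-\eta,\eta]$ for $n\ge i$. The second changes by an amount in $[-\eta,0]$.

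If $i\le m$, every $A_k/\pi$ is multiplied by $e^{\eta-\lambda}$. So each $\ln(1+A_k/\pi)$ changes by an amount between $0$ and $\eta-\lambda$. The first logarithm therefore changes by an amount between $\eta$ and $2\lambda-\eta$. The second changes by an amount between $\lambda$ and $2\lambda-\eta$.

All these numbers lie in $[-\varepsilon,\varepsilon]$. Summing over outcomes proves privacy. ∎

## V. Optimal Private Statistical Model Checking

### A. The algorithm

We use rounds with
$$\pi^+=\frac1{1+e^{-\varepsilon(K_m-mp^*)/2}},\qquad a_n^+=e^{\varepsilon(K_n-b_n^+)},\qquad a_n^-=e^{\varepsilon(n-K_n-b_n^-)}.\tag{5}$$
The thresholds $b_n^\pm$ are set by error spending, as in [14]. A round of *level* $M\ge1$ assigns to time $n$ the error probability
$$\alpha_n=\frac{e^{-M}}{2+8|F|}\Bigg[\frac M{(M+n)^2}+\sum_{y\in F}\frac{\sqrt M}{\big(\sqrt M+|n-M/D(y)|\big)^2}\Bigg].\tag{6}$$
Over $n\ge1$, the first term in brackets sums to at most $1$, and each other term sums to at most $4$. Hence $\sum_n\alpha_n\le e^{-M}/2$.

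The finite binomial sum
$$Q_n^r(b)=\mathbb E_r\min\{1,e^{\varepsilon(K_n-b)}\}$$
decreases continuously from $1$ to $0$ as $b$ increases. We choose $b_n^\pm$ to solve $Q_n^{r_\pm}(b_n^\pm)=\alpha_n$.

> **Algorithm 1.** *Input:* $p,\delta,\varepsilon,\alpha,F$.
>
> For $j=1,2,\dots$:
> 1. Set $M=jL$, $m=\lceil\sqrt M\rceil$ and $T=m+\lceil M^2\rceil$.
> 2. Run the round given by (5) and (6) on fresh samples, indexed from $1$.
> 3. If the round returns a verdict, release it together with the total number of samples read, and halt.

**Theorem 1.** For all $\varepsilon>0$, $\delta\ge0$ and $\alpha\le1/e$, Algorithm 1 is $\varepsilon$-differentially private and has significance level $\alpha$.

*Proof.* The choice (5) satisfies the hypothesis of Lemma 2 with $\eta=\varepsilon$: flip the bit from $0$ to $1$ for the sign $+$, and from $1$ to $0$ for the sign $-$.

An inconclusive round reads exactly $T$ samples, so the rounds occupy fixed disjoint blocks of the input. The probability of each output, including non-termination, is a product of outcome probabilities of rounds. One sample affects at most one factor, so Lemma 2 gives privacy.

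Let $q\le p-\delta$. By (2) and stochastic monotonicity of the binomial distribution, round $j$ returns $H_{\rm null}$ with probability at most $\sum_nQ_n^{r_+}(b_n^+)\le\alpha^j/2$. The sum over $j$ is at most $\alpha$. The other error is symmetric. ∎

### B. Analysis of the termination time

We first bound the thresholds in terms of the walk $\Lambda$.

**Lemma 3.** For $q\in J$ and $m<n\le T$,
$$\min\{1,1/a_n^+\}\le\min\{1,e^{\ell_n-\Lambda_n}\},\quad\text{where}\quad\ell_n=\ln\frac1{\alpha_n}-\ln(1+\gamma\sqrt n)+C .$$

*Proof.* Write $b=b_n^+$. Changing measure from $\mathbb P_r$ to $\mathbb P_z$ gives
$$\alpha_n=e^{-tb+n\psi}\,\mathbb E_z\min\{e^{-t(K_n-b)},e^{\gamma(K_n-b)}\}.$$
The expectation is at most $1$. By the Berry–Esseen theorem, $K_n$ lies in any unit interval with $\mathbb P_z$-probability at most $C/\sqrt n$. So for $\gamma>0$ the expectation is also at most
$$\frac C{\sqrt n}\Big(\frac1{1-e^{-t}}+\frac1{1-e^{-\gamma}}\Big)\le\frac C{\gamma\sqrt n}.$$
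In all cases it is at most $C/(1+\gamma\sqrt n)$. Hence $tb-n\psi\le\ell_n$, that is, $t(K_n-b)\ge\Lambda_n-\ell_n$. The claim follows because $\varepsilon(K_n-b)^+\ge t(K_n-b)^+$. ∎

**Lemma 4.** Let $q\in J$. Put $u=L+\Gamma(q)$ if $q\in F$, and $u=L+\Gamma(q)+\frac12\ln L$ otherwise. A round of level $L$ has expected length at most $u/D+C$. It is inconclusive with probability at most $Ce^{-c\sqrt L}$.

*Proof.* Let $\Delta_n=|n-n_q|/\sqrt L$. Keeping only the first term of (6) gives
$$\ln(1/\alpha_n)\le L+\ln L+2\ln(1+n/L)+C\le L+\ln L+C(1+\Delta_n).\tag{7}$$
If $q\in F$, keeping the term $y=q$ gives $\ln(1/\alpha_n)\le L+\frac12\ln L+C(1+\Delta_n)$.

By (1), $-\ln(1+\gamma\sqrt L)=\Gamma(q)-\frac12\ln L$. Therefore
$$-\ln(1+\gamma\sqrt n)\le\Gamma(q)-\tfrac12\ln L+\tfrac12\big(\ln(L/n)\big)^+ .$$
The last term is at most $C$ when $n\ge n_q/2$. Otherwise it is at most $\frac12\ln L\le\Delta_n$. Altogether,
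$$\ell_n\le u+C(1+\Delta_n).$$

Suppose $\Lambda_n>u$. Since $|u-L|\le\ln L$, Lemma 1(b) gives $\Delta_n\le C(1+V)+C(\Lambda_n-u)/\sqrt L$. For large $L$ it follows that
$$\ell_n-\Lambda_n\le C(1+V)-(\Lambda_n-u)/2 .\tag{8}$$

Let $\tau_1$ be the length of the round, and let $N_k$ be the number of visits of $\Lambda$ to $(u+k,u+k+1]$. We bound $\mathbb E_q\tau_1=\sum_{0\le n<T}\mathbb P_q(\tau_1>n)$. Every $n\le m$ satisfies $\Lambda_n\le\varepsilon m\le u$. For $n>m$ we use (3), Lemma 3 and (8). This yields
$$\mathbb E_q\tau_1\le T\,\mathbb E_q\pi^-+\mathbb E_q\#\{n\ge0:\Lambda_n\le u\}+\sum_{k\ge0}\mathbb E_q\big[N_k\min\{1,e^{C(1+V)-k/2}\}\big].$$

Since $q-p^*\ge c$, Hoeffding's inequality gives $\mathbb E_q\pi^-\le2e^{-c\sqrt L}$, so the first term is bounded. The second is at most $u/D+C$ by Lemma 1(c). In the third, Lemma 1(a) shows that the minimum has second moment at most
$$e^{-k/2}+\mathbb P_q\big(C(1+V)>k/4\big)\le Ce^{-ck}.$$
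By Cauchy–Schwarz and Lemma 1(c), the sum over $k$ is at most $C$. This proves the first claim.

The first inequality in (7) gives $\ell_T\le2L$. By Hoeffding's inequality, $\Lambda_T\ge TD/2\ge3L$ except with probability $e^{-cT}$. The second claim now follows from (3) and Lemma 3 at $n=T$. ∎

**Theorem 2.** For all sufficiently small $\alpha$ and all $q\in J$, Algorithm 1 satisfies
$$D(q)\,\mathbb E_q\tau\le L+\Gamma(q)+\tfrac12\ln L+C .$$
If also $q\in F$, then $D(q)\,\mathbb E_q\tau\le L+\Gamma(q)+C$.

*Proof.* Lemma 4 bounds the first round. Applied with $jL$ in place of $L$, it also shows that round $j+1$ starts with probability at most $Ce^{-c\sqrt{jL}}$. The later rounds therefore contribute at most $C\sum_{j\ge1}(jL)^2e^{-c\sqrt{jL}}\le C$. ∎

### C. Matching lower bounds

The term $\Gamma$ has the following origin. When $\gamma=0$, a private checker that may stop at some count must also stop, with enough probability, at smaller counts. As a result, each possible termination time consumes its own share of $\alpha$. An efficient checker needs about $\sqrt L$ such times. The next three lemmas make this precise.

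**Lemma 5.** Let $K\sim\mathrm{Binom}(n,q)$ with $n\ge1$. Let $\gamma\ge0$, and let $g\ge0$ satisfy $g(k-1)\ge e^{-\gamma}g(k)$ for $1\le k\le n$. Then for every $k$,
$$\mathbb P(K=k)\,g(k)\le C\Big(\gamma+\frac1{\sqrt n}+\frac{|k-nq|}n\Big)\mathbb E\,g(K),$$
where $C$ depends only on a positive lower bound for $\min\{q,1-q\}$.

*Proof.* Let $\eta$ be the expression in parentheses, and let $\mu(i)=\mathbb P(K=i)g(i)$. If $\eta\ge q/4$, the claim follows from $\mu(k)\le\mathbb E\,g(K)$.

Otherwise, consider an integer $i$ with $k-1/\eta<i\le k$. Since $1/\eta\le\sqrt n$, we have $|i-nq|\le n\eta$, and in particular $i\ge1$. Using $1/n\le\eta$,
$$\frac{\mathbb P(K=i-1)}{\mathbb P(K=i)}=\frac{i(1-q)}{(n-i+1)q}\ge\frac{1-\eta/q}{1+2\eta/(1-q)}\ge e^{-C\eta}.$$
Since $\gamma\le\eta$, we get $\mu(i-1)\ge e^{-C\eta}\mu(i)$. Thus $\mu(k-j)\ge e^{-C}\mu(k)$ for every integer $0\le j\le1/\eta$. Summing over $j$ gives $\mathbb E\,g(K)\ge e^{-C}\mu(k)/\eta$. ∎

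Now fix any $\varepsilon$-differentially private checker with significance level $\alpha$. Let
$$\rho_n=\mathbb P_r(\tau=n,\ o=H_{\rm null}).$$
These numbers do not depend on $q$, and $\sum_n\rho_n\le\alpha$.

**Lemma 6.** For every $q\in(r,1)$ and $v>0$,
$$\mathbb P_q(o=H_{\rm null},\ \Lambda_\tau\le L-v)\le e^{-v},\tag{9}$$
where $\Lambda$ is formed with $t=\min\{\operatorname{logit}q-\operatorname{logit}r,\varepsilon\}$. For $q\in J$, $n\ge1$ and every $k$,
$$\mathbb P_q(\tau=n,\ o=H_{\rm null},\ K_n=k)\le C\rho_n\,e^{tk-n\psi}\Big(\gamma+\frac1{\sqrt n}+\frac{|k-nq|}n\Big).\tag{10}$$

*Proof.* Let $f(k)$ be the probability of the output $(n,H_{\rm null})$ when the first $n$ bits form a uniformly random string with $k$ ones. Changing a uniformly chosen one to zero produces a uniform string with $k-1$ ones. Privacy therefore gives $f(k-1)\ge e^{-\varepsilon}f(k)$. So $g(k)=e^{-tk+n\psi}f(k)$ satisfies $g(k-1)\ge e^{-\gamma}g(k)$.

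By change of measure, $\rho_n=\mathbb E_zg(K_n)$. If $\gamma>0$, then $z=q$. If $\gamma=0$, then $g$ is nonincreasing and $z\le q$. In both cases
$$\mathbb E_qg(K_n)\le\rho_n .$$
Lemma 5 now gives (10). Summing over $n$ gives $\mathbb E_q[e^{-\Lambda_\tau};\,o=H_{\rm null}]\le\alpha$, and Markov's inequality gives (9). ∎

The next quantity measures the error probability that the checker spends near time $n_q$:
$$\beta(q)=\frac\alpha L+\sum_n\rho_n\Big(1+\frac{|n-n_q|}{\sqrt L}\Big)^{-2}.$$

**Lemma 7.** For $q\in J$, $\;D\,\mathbb E_q\tau\ge\ln(1/\beta(q))+\Gamma(q)-C$.

*Proof.* Put $u=\ln(1/\beta(q))+\Gamma(q)$. Since $\alpha/L\le\beta(q)\le2\alpha$, we have $|u-L|\le2\ln L$. We may assume $\mathbb E_q\tau<\infty$. Wald's identity then gives $D\,\mathbb E_q\tau=\mathbb E_q\Lambda_\tau$, so it suffices to prove $\mathbb E_q(u-\Lambda_\tau)^+\le C$. We treat the two verdicts separately.

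*The verdict $H_{\rm alt}$.* We claim that
$$\mathbb P_q(o=H_{\rm alt},\ \Lambda_\tau\le u)\le Ce^{-c\sqrt L}.\tag{11}$$
For $q\ge p+\delta$, this follows from the significance level.

For $q<p+\delta$, let $\Lambda^-$ be the walk formed from the bits $1-x_i$ with $r_-$ in place of $r$. Its drift is $D_-(q)\le D-c$. By the mirror image of (9), the event $\{o=H_{\rm alt},\ \Lambda^-_\tau\le L-\sqrt L\}$ has probability at most $e^{-\sqrt L}$. On the other hand, suppose some $n$ has $\Lambda_n^->L-\sqrt L$ and $\Lambda_n\le u$. Then $n\ge(L-\sqrt L)/\varepsilon$, and
$$cn\le\Lambda_n-\Lambda_n^-+2\varepsilon|K_n-nq|\le2\sqrt L+2\varepsilon\big(V\sqrt L+n/\sqrt L\big).$$
This forces $V\ge c\sqrt L$, so Lemma 1(a) proves (11).

We have $(u-\Lambda_\tau)^+\le u\,\mathbf 1\{\Lambda_\tau\le u\}-\inf_n\Lambda_n$. By (11) and Lemma 1(a), this verdict contributes at most $C$.

*The verdict $H_{\rm null}$.* Let $v\ge1$, and define
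$$E_v=\{o=H_{\rm null},\ V\le v,\ L-v<\Lambda_\tau\le u-v\}.$$
By Lemma 1(a) and (9),
$$\mathbb P_q(o=H_{\rm null},\ \Lambda_\tau\le u-v)\le2e^{-8v}+e^{-v}+\mathbb P_q(E_v).\tag{12}$$
The event $E_v$ is empty unless $v\le2\ln L$. On $E_v$ we then have $|\Lambda_\tau-L|\le2\ln L$. Lemma 1(b) and the definition of $V$ give
$$|\tau-n_q|\le Cv\sqrt L,\qquad n_q/2\le\tau\le2n_q,\qquad|K_\tau-\tau q|\le Cv\sqrt L .\tag{13}$$

We sum (10) over the values $(n,k)$ that $(\tau,K_\tau)$ can take on $E_v$, using three bounds.

- By (13), the factor in parentheses in (10) is at most $Cv\,e^{-\Gamma(q)}$.
- For fixed $n$, the factors $e^{tk-n\psi}$ are at most $e^{u-v}$ and lie on a geometric progression of ratio $e^t$. Their sum is at most $Ce^{u-v}$.
- By (13), the relevant $\rho_n$ sum to at most $Cv^2\beta(q)$.

Therefore
$$\mathbb P_q(E_v)\le Cv^3\beta(q)\,e^{u-v-\Gamma(q)}=Cv^3e^{-v}.$$
Integrating (12) over $v\ge1$ shows that this verdict also contributes at most $C$. ∎

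**Theorem 3.** For all sufficiently small $\alpha$, every $\varepsilon$-differentially private checker with significance level $\alpha$ satisfies
$$D(q)\,\mathbb E_q\tau\ge L+\Gamma(q)-C\qquad\text{for all }q\in J .$$
Moreover, for every $h\ge0$, the set of $q\in J$ with
$$D(q)\,\mathbb E_q\tau<L+\Gamma(q)+\tfrac12\ln L-h$$
has Lebesgue measure at most $Ce^{-h}$. The constants do not depend on the checker.

*Proof.* The first claim follows from Lemma 7 and $\beta(q)\le2\alpha$.

For the second, $n_q$ is monotone on $J$ with $|dn_q/dq|=Lt/D^2\ge cL$. Thus for every $n$,
$$\int_J\Big(1+\frac{|n-n_q|}{\sqrt L}\Big)^{-2}dq\le\frac C{\sqrt L}.$$
It follows that $\int_J\beta(q)\,dq\le C\alpha/\sqrt L$. By Lemma 7, every $q$ in the stated set has $\beta(q)\ge e^{h-C}\alpha/\sqrt L$. Markov's inequality completes the proof. ∎

**Corollary 1.** Let $\delta>0$. An $\varepsilon$-differentially private checker can stay within $O(1)$ expected samples of the non-private optimum at $q=p\pm\delta$, as $\alpha\to0$, if and only if
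$$\varepsilon>\operatorname{logit}(p+\delta)-\operatorname{logit}(p-\delta).$$

*Proof.* The right-hand side equals $\theta(p\pm\delta)$. If the inequality holds, then $D(p\pm\delta)=\mathrm{kl}(p\pm\delta,p\mp\delta)$ and $\Gamma$ is bounded, so Theorem 2 applies with $F=\{p-\delta,p+\delta\}$. Otherwise $D(p\pm\delta)\le\mathrm{kl}(p\pm\delta,p\mp\delta)$ and $\Gamma=\frac12\ln L$, so Theorem 3 gives an unbounded excess. ∎

### D. Testing between two general models

We now turn to the setting of [9]. Let $\mathcal S_0\ne\mathcal S_1$ be known, mutually absolutely continuous models. A test reads whole signals. It should return $H_{\rm null}$ under $\mathcal S_1$ and $H_{\rm alt}$ under $\mathcal S_0$, with each error probability at most $\alpha$. Constants now depend on $\mathcal S_0,\mathcal S_1,\varepsilon$.

Let $Y=\ln(d\mathcal S_1/d\mathcal S_0)$, and let $\omega=\operatorname{ess\,sup}Y-\operatorname{ess\,inf}Y\in(0,\infty]$. Define a score $\xi$ as follows.

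- If $\omega<\varepsilon$, clip $Y$ to $[\operatorname{ess\,inf}Y,\operatorname{ess\,sup}Y]$.
- If $\omega>\varepsilon$, clip $Y$ to $[\kappa,\kappa+\varepsilon]$, with $\kappa$ chosen by continuity so that $\mathbb E_0e^\xi=1$.

Put $D_1=\mathbb E_1\xi$, and define $D_0$ by exchanging the models. These are the rates of [9].

**Theorem 4.** Suppose $\omega\ne\varepsilon$. For $i=0,1$, the infimum of $D_i\,\mathbb E_i\tau$ over $\varepsilon$-differentially private tests is
$$L+\tfrac12\mathbf 1\{\omega>\varepsilon\}\ln L+O(1).$$
One test attains both values up to $O(1)$.

*Proof.* By symmetry it suffices to analyze $i=1$. Let $t=\min\{\omega,\varepsilon\}$ and $\gamma=\varepsilon-t$. Write $\xi=tX-\psi$ with $X\in[0,1]$ and a constant $\psi\ge0$. Let $K_n$ be the sum of the first $n$ values of $X$, let $q=\mathbb E_1X$, and let $\Lambda_n=tK_n-n\psi$. The probability measure $\mathcal Z=e^\xi\mathcal S_0$ takes the role of $\mathbb P_z$.

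If $\omega<\varepsilon$, then $\mathcal Z=\mathcal S_1$. If $\omega>\varepsilon$, call a signal *high* when $Y>\kappa+\varepsilon$ and *low* when $Y<\kappa$. The signed measure $\mathcal S_1-\mathcal Z$ is nonzero and has total mass zero. It is positive on high signals, negative on low signals, and zero elsewhere. So both kinds have positive probability. We can also couple $\sigma\sim\mathcal S_1$ with $\sigma'\sim\mathcal Z$ so that either $\sigma=\sigma'$, or $\sigma$ is high and $\sigma'$ is low.

In both cases $\mathbb E_1e^{-\xi}\le\mathbb E_{\mathcal Z}e^{-\xi}=1$. Since $\xi$ is not constant, Jensen's inequality gives $D_1>0$. The proof of Lemma 1 used only these facts and $X\in[0,1]$, so the lemma holds here.

*Upper bound.* Run Algorithm 1 with three substitutions.

- Form $a_n^+$ from the present $K_n$ and calibrate $b_n^+$ under $\mathcal S_0$. Form $a_n^-$ in the same way with the models exchanged.
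- In $\pi^+$, count the signals with $Y>0$. Take $p^*$ midway between $\mathcal S_0(Y>0)$ and the larger number $\mathcal S_1(Y>0)$.
- In (6), use the two rates $D_0,D_1$ in place of $D(y)$, $y\in F$.

For the sign $+$, both the score and $\pi^+$ are nondecreasing in the value of $Y$ at each sample. For the sign $-$, both the score and $\pi^-$ are nonincreasing. Hence Lemma 2 applies, and privacy and the error bounds follow as in Theorem 1.

The proofs of Lemmas 3 and 4 and Theorem 2 use the sample distribution only through Lemma 1, the change of measure to $\mathcal Z$, Hoeffding's inequality and the Berry–Esseen theorem. All of these remain valid. They give $D_1\mathbb E_1\tau\le L-\ln(\gamma+L^{-1/2})+C$, as required.

*Lower bound.* For $\omega<\varepsilon$, $D_1$ is the relative entropy of $\mathcal S_1$ with respect to $\mathcal S_0$. Wald's non-private bound $D_1\mathbb E_1\tau\ge\mathrm{kl}(1-\alpha,\alpha)=L-o(1)$ [3] then suffices.

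Let $\omega>\varepsilon$. Let $f_n$ be the probability of the output $(n,H_{\rm null})$ given the first $n$ signals. Put $\rho_n=\mathbb E_0f_n$ and $g_n=e^{-\Lambda_n}f_n$. Replacing a high signal by a low one lowers $\Lambda_n$ by $\varepsilon$, so by privacy it does not decrease $g_n$. The coupling gives
$$\mathbb E_1g_n\le\mathbb E_{\mathcal Z}g_n=\rho_n,$$
and hence (9).

Among the first $n$ signals, let $H_n$ count the high ones and $N_n$ those that are high or low. Let $\mathcal G_n$ record the positions of these $N_n$ signals and the values of all the others. Under $\mathcal S_1$ and given $\mathcal G_n$:

- $H_n\sim\mathrm{Binom}(N_n,q')$ for a fixed $q'\in(0,1)$;
- $\Lambda_n-\varepsilon H_n$ is constant;
- $\mathbb E_1[g_n\mid\mathcal G_n,H_n=k]$ is nonincreasing in $k$.

When $N_n\ge1$, Lemma 5 with $\gamma=0$ therefore gives
$$\mathbb E_1[g_n\mathbf 1\{H_n=k\}\mid\mathcal G_n]\le C\Big(\frac1{\sqrt{N_n}}+\frac{|k-N_nq'|}{N_n}\Big)\mathbb E_1[g_n\mid\mathcal G_n].\tag{14}$$

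Now follow the proof of Lemma 7 with $u=L+\frac12\ln L$. Inequality (11) holds by the error bound. Replace $V$ by the largest of the corresponding suprema for $K_n$, $H_n$ and $N_n$, each centered at its own mean. Then $\mathbb P_1(V>v)\le6e^{-8v}$.

On $E_v$, (13) still holds, and so do $N_\tau\ge cL$ and $|H_\tau-N_\tau q'|\le Cv\sqrt L$. The factor in parentheses in (14) is thus at most $Cv/\sqrt L$. Multiply (14) by the corresponding value $e^{\Lambda_n}\le e^{u-v}$, sum the geometric progression in $k$, take expectations, and sum over $n$. This gives
$$\mathbb P_1(E_v)\le CvL^{-1/2}e^{u-v}\sum_n\rho_n\le Cve^{-v}.$$
As in Lemma 7, we conclude that $D_1\mathbb E_1\tau\ge u-C$. ∎

## VI. Case Study

We evaluate the formulas at the parameters of the Toyota powertrain study in [1]: $p=0.73$, $\delta=0.01$ and estimated satisfaction probability $q=0.84$. Here $\theta(q)\approx0.714$. The entries below come from Theorems 2 and 3, not from simulation. The last two columns give $D\,\mathbb E_q\tau$ up to $O(1)$.

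| $\varepsilon$ | $1/D$ (rounded) | Optimum, attained with $0.84\in F$ | Guarantee with $F=\emptyset$ |
|---|---|---|---|
| $0.01$ | $840$ | $L+\frac12\ln L$ | $L+\ln L$ |
| $0.05$ | $174$ | $L+\frac12\ln L$ | $L+\ln L$ |
| $1$ | $25.0$ | $L$ | $L+\frac12\ln L$ |

*Discussion.* The values $\varepsilon=0.01$ and $\varepsilon=0.05$ used in [1] are far below $\theta(q)$. Standard privacy at these levels necessarily raises both the leading and the second-order term. By Corollary 1, the non-private optimum at the endpoints $0.72$ and $0.74$ is attainable up to a constant exactly when $\varepsilon>\operatorname{logit}0.74-\operatorname{logit}0.72\approx0.1015$. Our additive constants depend on the parameters and have not been optimized, so the table does not predict sample counts at moderate $\alpha$.

## VII. Conclusion

We gave a statistical model checker that protects its verdict and termination time under standard differential privacy. Its expected cost matches new lower bounds up to an additive constant, both at prescribed satisfaction probabilities and across intervals of them. A binding privacy constraint and an unknown satisfaction probability each add $\frac12\ln\ln(1/\alpha)$ to the required evidence. The cost analysis excludes $q\in\{0,p^*,1\}$ and, for general models, the case $\omega=\varepsilon$. The optimal additive constant remains open.
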